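# The cost of a trial subspace for interior eigenvalues of a general matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rayleigh–Ritz method needs a subspace that nearly contains the wanted eigenvector. This paper determines, up to logarithms of the separation, how many products with $A$ and $A^H$ it takes to build one. Let $A$ be a complex matrix of order $n$ with $\|A\|\le1$. Suppose the wanted eigenpair has separation at least $\delta$, and its eigenvalue lies within $\delta$ of a given subset of the disk $|z|\le1/4$ whose $\delta$-covering number is $N$. For small $\delta$ and $n\ge\delta^{-100}$, the worst-case cost of reducing the sine of the angle to $1/2$ is $N\delta^{-1}\log n$, up to factors logarithmic in $1/\delta$. The lower bound holds for all adaptive randomized methods. The upper bound is attained by computing refined Ritz vectors separately at $O(N)$ shifts. Likewise, if the resolvent is bounded by $1/\delta$ on the circle $|z|=1/4$, approximating the eigenvector of a single enclosed eigenvalue costs $\delta^{-2}\log n$, up to such factors. For Hermitian matrices, $O(\delta^{-1}\log n)$ products suffice in both problems.

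## 1. Introduction

A projection method for an eigenspace $\mathcal X$ of a large matrix $A$ has two stages.

$$
\begin{array}{l}
\text{1. Use products with } A \text{, and perhaps } A^H\text{, to build a subspace }\mathcal W.\\
\text{2. Extract an approximation to }\mathcal X\text{ from }\mathcal W.
\end{array}\tag{1.1}
$$

Jia and Stewart [11] analyzed the second stage for matrices that need not be diagonalizable. Their bounds involve the sine $\epsilon$ of the angle between $\mathcal X$ and $\mathcal W$, and a measure of spectral separation called sep. They showed that Ritz pairs converge under a uniform separation condition, and that the refined Ritz vectors of Jia [10] converge without it. More recently, Shao [15] gave a randomized extraction of a simple eigenpair whose error is linear in $\epsilon$. These results presuppose that the first stage has made $\epsilon$ small. Here we ask what that costs.

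Let $\|A\|\le1$, and let $(\lambda,x)$ be an eigenpair with separation $\delta$. If $A$ is Hermitian, a Chebyshev polynomial in $(A-\lambda I)^2$ of degree $O(\delta^{-1}\log n)$ isolates $x$ from a random vector. Since this is a polynomial in $A$, one Krylov subspace serves for every possible $\lambda$.

For general matrices there are also Krylov bounds on $\epsilon$ [2, 13], but they do not help when the rest of the spectrum surrounds $\lambda$. One can instead try shifts $\nu$ on a grid and minimize $\|(A-\nu I)y\|$ over a Krylov subspace of $(A-\nu I)^H(A-\nu I)$. Now each shift has its own subspace, and it is natural to look for a method that shares the work among them.

Our first result is that essentially no sharing is possible in the worst case. For small $\delta$ and large $n$, the grid search is optimal up to logarithms of $1/\delta$, for every search region in $|z|\le1/4$. Apart from logarithms, the cost is $\delta^{-1}$ near a point, $\delta^{-2}$ along a segment, and $\delta^{-3}$ over a disk.

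Our second result concerns the setting of contour integral methods [12, 14], in which a circle separates the wanted eigenvalues from the others. If the resolvent is bounded by $1/\delta$ on the circle, such a method can work with about $1/\delta$ quadrature nodes and about $1/\delta$ iterations at each node. We show that the product of these two numbers is unavoidable, even for deciding whether the circle encloses an eigenvalue.

The closest earlier lower bounds concern dominant eigenvalues or a single linear system. Simchowitz, El Alaoui, and Recht [16, 17] treated symmetric matrices, for which the cost grows as the inverse square root of the gap (see also [1]). Chen and Zhang [6] treated the dominant eigenvector of a nonsymmetric matrix. For $Ax=b$, Dereziński, Epperly, and Meyer [7] showed that the cost is linear in the condition number when the transpose is available. Larger exponents occur when it is not [5]. We know of no earlier lower bound that allows $A^H$ and is superlinear in $1/\delta$. We take from [16, 17] the device of hiding a rank-one term in a Gaussian matrix, together with the use of information recursions and truncated likelihood ratios. The new ingredient is a construction that makes every useful query expensive and forces a method to pay separately for each possible location of the eigenvalue.

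Section 2 collects the tools, and Section 3 states the results. The upper bounds, which use standard techniques, are proved in Section 4. Section 5 constructs the difficult matrices, Section 6 limits what products can reveal about them, and Section 7 completes the proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

Let $X$ be an orthonormal basis of an eigenspace $\mathcal X$, and let $(X\ X_\perp)$ be unitary. Set
$$M=X_\perp^HAX_\perp,\qquad \operatorname{sep}(z,M)=\sigma_{\min}(zI-M),\qquad \sin\angle(\mathcal X,\mathcal W)=\|(I-\Pi_{\mathcal W})X\|.$$
If $\mathcal X$ is spanned by $x$ and $\|y\|=1$, then Ipsen's residual bound [11, Theorem 6.1] states that
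$$\sin\angle(x,y)\le \frac{\|(A-\nu I)y\|}{\operatorname{sep}(\nu,M)}.\tag{2.1}$$

Suppose a circle encloses exactly the eigenvalues belonging to $\mathcal X$. The matrix $(zI-M)^{-1}$ is a compression of the resolvent of $A$ and is analytic inside the circle. Hence the maximum principle gives
$$\|(zI-A)^{-1}\|\le\delta^{-1}\text{ on the circle}\quad\Longrightarrow\quad \operatorname{sep}(z,M)\ge\delta\text{ inside it}.\tag{2.2}$$

A *standard Gaussian* matrix has independent entries with density $\pi^{-1}e^{-|z|^2}$. A real function of such a matrix, with Lipschitz constant $b$ in the Frobenius norm, exceeds its mean by more than $tb$ with probability at most $e^{-t^2}$. Together with Chevet's inequality, this shows that for fixed $Y,Z$ and standard Gaussian $G$,
$$\|YGZ\|\le C\big(\|Y\|_F\|Z\|+\|Y\|\|Z\|_F+t\|Y\|\|Z\|\big)\tag{2.3}$$
with probability at least $1-e^{-t^2}$. The unit ball of a complex normed space of dimension $r$ has a $\frac14$-net of at most $9^{2r}$ points. For these facts see [3, 18].

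If $U$ is a Haar distributed unitary matrix of order $m$, then for $j\ge1$ we have [8]
$$\mathbb E\operatorname{tr}U^j=0,\qquad \mathbb E|\operatorname{tr}U^j|^2=\min(j,m).\tag{2.4}$$
We also use the entropy inequality [3, Chapter 4]
$$\mathbb E_{\mathbb P}f\le \operatorname{KL}(\mathbb P\,\|\,\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f.\tag{2.5}$$

Finally, let $g$ be uniform on the unit sphere of $\mathbb C^p$, and let $0\preceq Y\preceq I$ have rank at most $r$. Then
$$\mathbb E\exp(tp\,g^HYg)\le(1-t)^{-r},\qquad 0\le t<1.\tag{2.6}$$
Indeed, the bound holds with a standard Gaussian vector in place of $\sqrt p\,g$. Jensen's inequality, applied to the squared length of that vector, gives (2.6).

## 3. The setting

A *method of cost $T$* forms at most $T$ products $Ay$ or $A^Hy$ and returns a subspace $\mathcal W$ of dimension at most $T$. The vectors $y$ and the subspace may be arbitrary measurable functions of earlier products and a random seed. Arithmetic is exact, and all other computation is free. This covers the Arnoldi, two-sided Lanczos, and Jacobi–Davidson methods, with any restarting or extraction, as long as they access $A$ only through products.

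Let $\Omega$ be a nonempty subset of the disk $|z|\le1/4$, and let $N$ be the least number of disks of radius $\delta$ that cover it. Consider all matrices $A$ of order $n$ and eigenpairs $(\lambda,x)$ such that
$$\|A\|\le1,\qquad \operatorname{dist}(\lambda,\Omega)\le\delta,\qquad\operatorname{sep}(\lambda,M)\ge\delta.\tag{3.1}$$
Let $T_*$ be the least cost of a method that, in each such case, achieves $\sin\angle(x,\mathcal W)\le\frac12$ with probability at least $\frac23$.

Throughout this section we assume that $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant, and that $n\ge\delta^{-100}$.

**Theorem 3.1.** *For every $\Omega$ as above,*
$$\frac{c\,N\log n}{\delta\,\log\delta^{-1}\,\log\log\delta^{-1}}\ \le\ T_*\ \le\ \frac{C\,N\log n}{\delta}.$$
*If $\Omega$ is contained in a line or a circle, then $T_*\ge cN\delta^{-1}\log n$.*

Condition (3.1) allows other eigenvalues to lie in $\Omega$. The next theorem treats a region that contains only the wanted ones. Call $A$ *$\delta$-clear* if $\|A\|\le1$ and $\|(zI-A)^{-1}\|\le1/\delta$ for $|z|=1/4$. Let $\mathcal X$ be the eigenspace of the eigenvalues inside this circle, and let $\ell$ be its dimension.

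**Theorem 3.2.** *For $\delta$-clear matrices, with success probability $\frac23$, the following hold.*

1. *Given $\ell\ge1$ and $0<\epsilon\le\frac12$, one can achieve $\sin\angle(\mathcal X,\mathcal W)\le\epsilon$ at cost $C\ell\,\delta^{-2}\log^2\frac1{\delta\epsilon}\,\log\frac n{\delta\epsilon}$.*
2. *For $\ell=1$ and $\epsilon=\frac12$, every method has cost at least $c\,\delta^{-2}\log n$.*
3. *Deciding between $\ell=0$ and $\ell=1$ also takes at least $c\,\delta^{-2}\log n$ products.*

The lower bound persists if we ask only for a small backward error.

**Corollary 3.3.** *Suppose that for every $A$ with $\|A\|\le1$ a method returns, with probability at least $\frac23$, an eigenvector for an eigenvalue of least modulus of some $A+E$ with $\|E\|\le\delta/4$. Then its cost is at least $c\,\delta^{-2}\log n$.*

*Proof.* Let $A$ be $\delta$-clear with $\ell=1$. No eigenvalue of $A+tE$ meets the circle for $0\le t\le1$. Thus the returned unit vector $y$ belongs to an eigenvalue $\nu$ inside the circle, and $\|(A-\nu I)y\|\le\delta/4$. By (2.1) and (2.2), $\sin\angle(x,y)\le\frac14$. Now apply part 2 of Theorem 3.2. ∎

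## 4. The cost of refined Ritz vectors and contour integrals

We first prove the upper bound in Theorem 3.1. Choose $O(N)$ shifts in the unit disk so that every admissible $\lambda$ is within $\delta/10$ of one of them, and proceed as follows.

1. Draw a unit vector $v$ uniformly at random.
2. For each shift $\nu$, form the Krylov subspace of degree $k$ generated by $(A-\nu I)^H(A-\nu I)$ and $v$.
3. In each subspace compute the refined Ritz vector, that is, the unit vector minimizing $\|(A-\nu I)y\|$.
4. Return the span of these vectors.

If $|\nu-\lambda|\le\delta/10$, then $\sigma_{\min}(A-\nu I)\le\delta/10$. With probability at least $0.99$, the component of $v$ along a corresponding right singular vector has modulus at least $1/(10\sqrt n)$. The Chebyshev polynomial of degree $k$ for the interval $[\delta^2/25,4]$ is bounded by one there, and it has modulus at least $\frac12e^{c\delta k}$ on $[0,\delta^2/100]$. It therefore produces a vector $y$ in the Krylov subspace with
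$$\|y\|\ge \frac{e^{c\delta k}}{20\sqrt n},\qquad \|(A-\nu I)y\|\le\frac\delta5\|y\|+2.$$
For $k=\lceil C\delta^{-1}\log n\rceil$ the refined Ritz vector thus has residual at most $\delta/4$. Since $\operatorname{sep}(\nu,M)\ge0.9\delta$, the bound follows from (2.1).

We next prove part 1 of Theorem 3.2. Let $P$ be the spectral projector onto $\mathcal X$, so that $\|P\|\le1/\delta$. The resolvent is bounded by $2/\delta$ within $\delta/2$ of the circle. Hence the trapezoidal rule approximates the contour integral for $P$ to within $\eta/2$ using $O(\delta^{-1}\log\frac1{\delta\eta})$ nodes. The same order of steps of Chebyshev iteration on the normal equations approximates each resolvent to within $\eta/2$. This gives a fixed matrix $\hat P$ with $\|\hat P-P\|\le\eta$, which can be applied using $O(\delta^{-2}\log^2\frac1{\delta\eta})$ products.

Take $\eta=c\epsilon\delta^2$. Outside the open disks of radius $\frac14$ about $0$ and $1$, the resolvent of $P$, and therefore that of $\hat P$, is bounded by $C/\delta$. Let $P'$ be the spectral projector of $\hat P$ for the second disk, and let $\mathcal X'$ be its range. Cauchy's formula gives
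$$\|P'-P\|\le\frac\epsilon2,\qquad \|\hat P^j(I-P')\|\le \frac C\delta\,4^{-j},\qquad \|(\hat P|_{\mathcal X'})^{-j}\|\le \frac C\delta\Big(\frac43\Big)^j.$$

Let $Y$ be an $n\times\ell$ standard Gaussian matrix. The $\ell$ nonzero singular values of $P'$ are at least one. Hence with probability at least $\frac23$ we have $\sigma_{\min}(P'Y)\ge c/n$ and $\|Y\|\le Cn$. Each $y\in\mathcal X'$ can be written as $\hat P^jP'Yb$, and then
$$\|\hat P^jYb-y\|\le Cn^2\delta^{-2}3^{-j}\|y\|.$$
The column space of $\hat P^jY$ is therefore accurate to $\epsilon$ after $j=O(\log\frac n{\delta\epsilon})$ steps.

## 5. A matrix with a hidden eigenpair

The matrix we construct has $K$ possible sites for an isolated eigenvalue. A weak rank-one term, buried in Gaussian noise, determines which site is occupied. The term can be detected only through repeated queries directed at a subspace associated with that site. To reach this subspace one must, in effect, solve a linear system with condition number about $1/\mu$, where $\mu$ will be a constant multiple of $\delta$.

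Let $z_1,\dots,z_K$ be points of the disk $|z|\le5/4$ at mutual distance at least $10\mu$, and let $\omega_1,\dots,\omega_K$ have modulus one. For small $\mu$ we have $K\le\mu^{-2}$. Put
$$d_{jj}=1,\qquad d_{jl}=\frac{\mu}{|z_j-z_l|}\quad(l\neq j),\qquad \kappa=\max_j\sum_l d_{jl}^2.$$
Counting points in dyadic annuli shows that $1\le\kappa\le C\log\mu^{-1}$, and that $\kappa\le C$ if the points lie on a line or a circle. We will examine the spectrum in the region
$$\mathcal D=\{z:\ |z|\le\tfrac32,\ \ |z-z_j|\ge\tfrac\mu2\text{ for all }j\}.$$

The construction uses two small constants. First $s$ is chosen, then $\rho$ is chosen small in terms of $s$, and $\mu$ is assumed small in terms of both. In this section $C$ and $O(\cdot)$ are independent of $s$ and $\rho$, while $O_s(\cdot)$ may depend on $s$. The symbol $o(1)$ refers to $\mu\to0$, uniformly in the points and in $n\ge\mu^{-100}$. Set
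$$p=\lfloor\sqrt n\rfloor,\qquad m=\Big\lceil\frac{\kappa p}{\rho\mu}\Big\rceil,\qquad q=\mu m,\qquad a=1-\mu.$$
Thus $\kappa p/q\le\rho$.

Draw the following independently:

- a Haar unitary matrix $U$ of order $m$;
- matrices $B_1,\dots,B_K\in\mathbb C^{m\times p}$ and $G\in\mathbb C^{m\times m}$, each $q^{-1/2}$ times a standard Gaussian matrix;
- a uniform index $i\in\{1,\dots,K\}$ and a uniform unit vector $g\in\mathbb C^p$.

Let $B=(B_1\ \cdots\ B_K)$ and $Z=\operatorname{diag}(z_1I_p,\dots,z_KI_p)$. Define
$$R=\mu(I-aU)^{-1},\qquad Q_j=R^2B_j,\qquad u=Q_ig,$$
$$\gamma=\frac{4\omega_i^2}{\max(\|Q_i^Hu\|^2,10^{-2})},\qquad \tilde G=sG+s^2\gamma\,uu^H.$$
Note that $\|R\|\le1$ and $|\gamma|\le400$. Form the $6\times6$ block matrix
$$F=\operatorname{diag}(Z,\ Z,\ aU-I,\ aU-I,\ aU^H-I,\ aU^H-I)+\mu\Gamma,$$
where the nonzero blocks of $\Gamma$ form the cycle
$$\Gamma_{21}=s^{-2}I,\quad\Gamma_{32}=B,\quad\Gamma_{43}=I,\quad\Gamma_{54}=\tilde G,\quad\Gamma_{65}=I,\quad\Gamma_{16}=B^H.$$

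We want the eigenvalue parameter to act only on the first two blocks. A companion matrix accomplishes this with negligible error. Partition $F=\begin{pmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{pmatrix}$ after the second block, and let $d$ be the least integer with $2(3/4)^d\le\mu^2$. Define
$$A(v,y_0,\dots,y_{d-1})=(F_{11}v+F_{12}y_0,\ 2y_1,\ \dots,\ 2y_{d-1},\ F_{21}v+F_{22}y_0).\tag{5.1}$$
This matrix has order $2Kp+4md\le n$. We bring it to order $n$ by appending a diagonal block $2I$, which affects nothing below. Let $A_0$ be the same matrix with $\gamma$ replaced by zero. It does not depend on $i$ or $g$.

**Theorem 5.1.** *For sufficiently small $s$ there is $c_*\in(0,s]$ such that, for all sufficiently small fixed $\rho$, the following hold with probability $1-o(1)$. Here $\zeta_\pm=z_i\pm2\mu\omega_i$.*

1. *$\|A\|\le4$ and $\|A_0\|\le4$.*
2. *$\|(zI-A_0)^{-1}\|\le1/(c_*\mu)$ throughout $\mathcal D$.*
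3. *$A$ has exactly two eigenvalues $\lambda_\pm$ in $\mathcal D$. They are simple, and $|\lambda_\pm-\zeta_\pm|\le c_*\mu$. At points of $\mathcal D$ at least $\mu/2$ from both $\zeta_\pm$, we have $\|(zI-A)^{-1}\|\le1/(c_*\mu)$.*
4. *Let $x$ be the eigenvector of $\lambda_-$. There is a matrix $\Phi_0$, depending only on $U,B,i$, with $\|\Phi_0\|\le C$, such that $\|\Pi_{\mathcal W}\Phi_0g\|\le s$ implies $\sin\angle(x,\mathcal W)>\frac12$.*

*Proof.* **Norm estimates.** Expand $R$ in powers of $U$ and use (2.4). The quantities $\|R\|_F^2$ and $\|R^2\|_F^2$ have means
$$\frac{q}{1+a}\qquad\text{and}\qquad \frac{q(1+a^2)}{(1+a)^3}.$$
Their standard deviations are at most $\sqrt m=o(q)$, since in each expansion the coefficients are positive and sum to one. We may therefore assume
$$\|R\|_F^2\le q,\qquad\|R^2\|_F^2\ge q/9.\tag{5.2}$$
Given $U$, the variable $\|u\|^2$ has mean $\|R^2\|_F^2/q$ and variance at most $1/q$. Hence we may also assume
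$$\|Q_i^Hu\|\ge|g^HQ_i^Hu|=\|u\|^2\ge\tfrac1{10}.\tag{5.3}$$

Let $D_j=\operatorname{diag}(d_{j1}I_p,\dots,d_{jK}I_p)$, so that $\|D_j\|=1$ and $\|D_j\|_F^2\le\kappa p$. We apply (2.3) $O(K)$ times with $t=\sqrt p$. First,
$$\|RBD_j\|\le C,\qquad\|R^HGR\|\le C,\qquad\mu\|B\|\le C(\sqrt\mu+\sqrt\rho),\qquad\mu\|G\|\le C\sqrt\mu.\tag{5.4}$$
In particular, $\|Q_j\|\le C_1$ for all $j$, where $C_1$ is absolute. It follows that $\|R^2BD_j\|_F^2\le C_1^2\kappa p$. Since $G$ is independent of $(U,B)$, and $B_l$ is independent of $(U,u)$ for $l\ne i$, we next obtain
$$\|(R^2BD_j)^HG(R^2BD_j)\|\le C\sqrt\rho,\qquad \|Q_l^Hu\|^2\le Cp/q\quad(l\ne i).\tag{5.5}$$

By (5.4), $\|\mu\Gamma\|\le1$, and so $\|F\|\le3$. Up to permutations of rows and columns, $A$ is the direct sum of $F$ and $2I$. The same reasoning applies to $A_0$. This proves part 1.

**Elimination.** For $|z|\le3/2$, eliminate $y_1,\dots,y_{d-1}$ from $zI-A$ by means of the middle equations of (5.1). The pivot block is bidiagonal, has constant determinant, and has an inverse of norm at most $1/(2-|z|)\le2$. The Schur complement is
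$$S(z)=\operatorname{diag}(zI,\psi(z)I)-F,\qquad\psi(z)=2(z/2)^d,\qquad|\psi(z)|\le\mu^2.$$
Thus $\det(zI-A)$ is a nonzero constant times $\det S(z)$, and
$$\|(zI-A)^{-1}\|\le C(1+\|S(z)^{-1}\|).\tag{5.6}$$
A null vector $(v,y)$ of $S(z)$ gives the eigenvector
$$J(z)(v,y)=\big(v,\ y,\ (z/2)y,\ \dots,\ (z/2)^{d-1}y\big),\qquad\|J(z)\|\le2.$$

**The matrix $A_0$.** Let $S_1$ and $\Gamma_0$ denote $S$ and $\Gamma$ with $\gamma=0$, and let $S_0$ denote $S_1$ with $\psi=0$. For $z\in\mathcal D$ put
$$D=\mu(zI-Z)^{-1},\qquad\Lambda=\operatorname{diag}(D,D,R,R,R^H,R^H),$$
$$E_1=RBD,\qquad E_2=R^HGR,\qquad E_3=DB^HR^H.$$
If $z_j$ is the site nearest $z$, then $|D|\le2D_j$ entrywise. Hence (5.4) and (5.5) give
$$\|E_1\|,\ \|E_2\|,\ \|E_3\|\le C,\qquad \|E_3E_2E_1\|\le C\sqrt\rho.$$

Since $S_0=\mu(\Lambda^{-1}-\Gamma_0)$, we have
$$\mu S_0^{-1}=\sum_{j\ge0}(\Lambda\Gamma_0)^j\Lambda\tag{5.7}$$
provided the series converges. Each nonzero block of a term is a product along the cycle. It consists of complete circuits $s^{-1}E_3E_2E_1$, each of norm at most $C\sqrt\rho/s\le\frac12$, and a bounded number of further factors from $E_1,sE_2,E_3,D,R,R^H,s^{-2}I$. The series therefore converges geometrically, and
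$$\mu S_0^{-1}=O_s(1),\qquad\mu S_1^{-1}=\mu S_0^{-1}+O_s(\mu).\tag{5.8}$$
With (5.6), this proves part 2 for any sufficiently small $c_*$.

**The rank-one term.** Let $u^{(k)}$ be the vector with $u$ in block $k$ and zeros elsewhere. Then $S=S_1-\mu s^2\gamma\,u^{(5)}u^{(4)H}$. Set
$$\xi(z)=s^2\mu S_1(z)^{-1}u^{(5)},\qquad f(z)=1-\gamma\,u^{(4)H}\xi(z).$$
We have $\det S=f\det S_1$ and $S\xi=\mu s^2fu^{(5)}$.

Apply (5.7) to $s^2u^{(5)}$. The terms $j=3,4,5$ sum to $\Phi(z)u$, where $\Phi$ is the block column
$$\Phi(z)=\big(0;\ DE_3R^H;\ E_1E_3R^H;\ RE_1E_3R^H;\ 0;\ 0\big).$$
The terms $j=0,1,2,6,7$ are $O(s)$ and lie in blocks 1, 5, and 6. Every later term contains $E_3E_2E_1$. Therefore
$$\xi(z)=\Phi(z)u+e(z)+O_s(\sqrt\rho+\mu),\tag{5.9}$$
where $\|e(z)\|\le Cs$ and the fourth block of $e(z)$ is zero. Moreover,
$$u^HRE_1E_3R^Hu=\sum_l\frac{\mu^2}{(z-z_l)^2}\|Q_l^Hu\|^2.$$
By (5.5), the terms with $l\ne i$ total $O(\kappa p/q)=O(\rho)$. From (5.3) and the definition of $\gamma$ we conclude that, uniformly on $\mathcal D$,
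$$f(z)=1-\Big(\frac{2\mu\omega_i}{z-z_i}\Big)^2+O_s(\sqrt\rho+\mu).\tag{5.10}$$

The explicit function in (5.10) has simple zeros at $\zeta_\pm$. For $0<\eta\le\frac12$, its modulus is at least $\eta/3$ wherever both zeros are at distance at least $\eta\mu$. Taking $\eta=\frac12$, we obtain the resolvent bound of part 3 from the Sherman–Morrison formula, (5.6), and (5.8). The resulting constant $c_*\le s$ depends only on $s$. Now take $\rho$ and $\mu$ so small that the last terms in (5.9) and (5.10) have size less than $c_*/3$. Taking $\eta=c_*$ and applying Rouché's theorem proves the rest of part 3.

Finally, put $\Phi_0=J(\zeta_-)\Phi(\zeta_-)Q_i$. The function $J\Phi$ is analytic and bounded by $C$ on the disk of radius $\mu/2$ about $\zeta_-$. By Cauchy's estimate and (5.9), the eigenvector $J(\lambda_-)\xi(\lambda_-)$ equals $\Phi_0g+O(s)$. The $i$th part of the second block of $\Phi_0g$ has norm $\frac14\|Q_i^Hu\|\ge\frac1{40}$. Thus $\|\Pi_{\mathcal W}\Phi_0g\|\le s$ makes the cosine of the angle between $x$ and $\mathcal W$ at most $Cs$. For small $s$ this proves part 4. ∎

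## 6. What products reveal

We need three lemmas. The first says that each direction in which $R$ is large costs about $1/\mu$ products. As in [4], we condition on the products and use the symmetry of the part of the matrix that has not been seen.

**Lemma 6.1.** *Suppose a procedure, using side information independent of $U$, forms at most $T$ adaptive products with $U$ or $U^H$. Suppose it then returns a matrix $V$ with at most $T$ orthonormal columns. Then $\mathbb E\|R^HV\|_F^2\le3\mu T$.*

*Proof.* We have
$$RR^H=\frac\mu{1+a}\,\mathcal P(U),\qquad\mathcal P(U)=I+\sum_{j\ge1}a^j\big(U^j+(U^H)^j\big).$$
The products amount to a relation $UW=Y$, where $W$ and $Y$ have at most $T$ orthonormal columns. Each query is determined by the side information and the earlier answers. By induction on the queries, the conditional law of $U$ is uniform on the unitary matrices satisfying this relation.

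Thus $U=U_0+U_1$, where $U_0=YW^H$ is known and the conditional law of $U_1$ is invariant under multiplication by scalars of modulus one. Averaging over such scalars shows that the conditional mean of $U^j$ is $U_0^j$ for $j\ge1$. Hence the conditional mean of $\mathcal P(U)$ is $\mathcal P(U_0)$. In particular, $\mathcal P(U_0)\succeq0$, and by (2.4)
$$\mathbb E\operatorname{tr}\mathcal P(U_0)=\mathbb E\operatorname{tr}\mathcal P(U)=m.$$

The matrix $\mathcal P(U_0)$ acts as the identity on the orthogonal complement of the columns of $W$ and $Y$. Its restriction to the span of those columns therefore has trace at most $\operatorname{tr}\mathcal P(U_0)-m+2T$. Consequently
$$\operatorname{tr}\big(V^H\mathcal P(U_0)V\big)\le T+\operatorname{tr}\mathcal P(U_0)-m+2T.$$
Taking expectations proves the lemma. ∎

The second lemma says that these expensive directions cannot serve many sites at once, however they are chosen. It is a Euclidean analogue of the subspace design property in coding theory [9].

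**Lemma 6.2.** *Fix $U$ satisfying (5.2), and fix $w>0$, $T\le p$, and $\tau\ge196\,p/q$. For $Y\in\mathbb C^{m\times T}$, let $h_j(Y)$ be the largest number of orthonormal vectors $v\in\mathbb C^p$ with $\|Y^HRB_jv\|^2>\tau$. With probability at least $1-e^{-p}$ over $B$,*
$$\sum_{j=1}^Kh_j(Y)\le\frac{16w}\tau\qquad\text{for all }Y\text{ with }\|Y\|\le1,\ \|Y\|_F^2\le w.$$

*Proof.* Fix nonnegative integers $h_1,\dots,h_K$ with sum $h\ge1$. Let $P_j\in\mathbb C^{p\times h_j}$ have norm at most one, and let $O_j\in\mathbb C^{T\times h_j}$ have columns of norm at most one. Define
$$\Psi(P,O)=\sup_Y\ \operatorname{Re}\sum_j\operatorname{tr}(O_j^HY^HRB_jP_j),$$
where $Y$ ranges over the matrices in the statement.

Since $\sum_j\|P_jO_j^H\|_F^2\le h$ and $\|R\|_F^2\le q$, we have
$$\mathbb E\Psi\le\sqrt w\ \mathbb E\Big\|R\sum_jB_jP_jO_j^H\Big\|_F\le\sqrt{wh}.$$
Also $\sum_j\|R^HYO_jP_j^H\|_F^2\le h$, so that $\Psi$ has Lipschitz constant at most $\sqrt{h/q}$ as a function of $\sqrt qB$. Hence
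$$\Psi(P,O)\le\sqrt{wh}+h\sqrt{12p/q}$$
except with probability $e^{-12ph}$.

The families $P$ and $O$ range over unit balls of dimensions $ph$ and $Th$. Because $\Psi$ is a seminorm in each argument, its supremum is at most twice its maximum over a pair of $\frac14$-nets. There are at most $K^h$ choices of $(h_j)$ with sum $h$, and
$$\sum_{h\ge1}K^h9^{4ph}e^{-12ph}\le e^{-p}.$$
With the stated probability, then, $\Psi\le2\sqrt{wh}+7h\sqrt{p/q}$ for all choices simultaneously.

Given $Y$, let the columns of $P_j$ be the vectors $v$ in the definition of $h_j(Y)$. Let the columns of $O_j$ be the normalized vectors $Y^HRB_jv$. Then $\Psi\ge h\sqrt\tau$. Since $7\sqrt{p/q}\le\sqrt\tau/2$, it follows that $h\le16w/\tau$. ∎

The third lemma says that only the directions just counted can multiply the information about the rank-one term.

To state it, fix $Q\in\mathbb C^{m\times p}$ with $\|Q\|\le1$ and a scalar function $\alpha(g)$ with $|\alpha(g)|\le\alpha_0$. Assume that $\theta=2\alpha_0^2/p\ge1$. Under $\mathbb P_0$, let $\hat G$ be standard Gaussian. Under $\mathbb P$, let it be a standard Gaussian matrix plus
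$$\Delta_g=\alpha(g)\,(Qg)(Qg)^H,$$
where $g$ is an independent uniform unit vector.

A deterministic procedure adaptively submits at most $T$ vectors $y$, receives both $\hat Gy$ and $\hat G^Hy$, and returns a subspace $\mathcal W$ of dimension at most $T$. Let $\mathcal V$ be the span of the submitted vectors. Let $h(\mathcal V)$ be the largest number of orthonormal vectors $v$ with $\|\Pi_{\mathcal V}Qv\|^2>1/(8\theta)$.

**Lemma 6.3.** *Let $k\ge0$ and $T\ge1$ be integers with $(9\theta)^{k+1}T\le p^{1/8}$, and let $\beta=\mathbb P_0(h(\mathcal V)>k)$. Then, uniformly as $p\to\infty$:*

1. *$\mathbb P(\mathcal A)\ge\mathbb P_0(\mathcal A)-\beta-o(1)$ for every event $\mathcal A$ determined by the answers;*
2. *$\mathbb P\big(\|\Pi_{\mathcal W}\Phi_0 g\|>p^{-1/4}\|\Phi_0\|\big)\le\beta+o(1)$ for every fixed matrix $\Phi_0$.*

*Proof.* Modify the procedure so that it aborts, returning $\mathcal W=\{0\}$, instead of submitting a vector that would make $h(\mathcal V)>k$. Under $\mathbb P_0$ it aborts with probability $\beta$. We analyze the modified procedure.

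We may orthonormalize the queries. Each query then reveals one new row and column of $\hat G$ in an adaptively chosen orthonormal basis, and the noise in these entries is conditionally standard Gaussian. Let
$$\mathcal O\Delta=\Delta-(I-\Pi_{\mathcal V})\Delta(I-\Pi_{\mathcal V})$$
be the observed part of a matrix $\Delta$. If $\hat G$ has mean $\Delta$, the likelihood ratio of the answers up to any stopping time, relative to $\mathbb P_0$, is
$$L_\Delta=\exp\big(2\operatorname{Re}\langle\mathcal O\hat G,\mathcal O\Delta\rangle-\|\mathcal O\Delta\|_F^2\big).$$
Let $\mathcal I$ be the Kullback–Leibler divergence of the joint law of $g$ and these answers from the product of the uniform law and $\mathbb P_0$. Then
$$\mathcal I=\mathbb E\|\mathcal O\Delta_g\|_F^2\le\theta\,\mathbb E\,p\|\Pi_{\mathcal V}Qg\|^2.\tag{6.1}$$
Conversely, if $0\preceq Y\preceq I$ has rank at most $r$ and is determined by these answers, then (2.5) and (2.6) with $t=\frac12$ give
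$$\mathbb E\,p\,g^HYg\le2(\mathcal I+r).\tag{6.2}$$

**Growth of information.** We keep a list of orthonormal vectors $v_1,v_2,\dots$. Just before a query is answered, include it in $\mathcal V$. Then, as long as some unit vector $v$ orthogonal to the list has $\|\Pi_{\mathcal V}Qv\|^2>1/(8\theta)$, append a maximizing such vector. The list never has more than $k$ members. Members that are never chosen are set to zero.

For $0\le j\le k$, stop at the moment $v_{j+1}$ is chosen, or at the end if it never is. Let $\mathcal I_j$ be the divergence for the queries answered by then, and let $\mathcal V_j$ be their span. Put
$$b_j=\mathbb E\,p\sum_{l\le j}|v_l^Hg|^2.$$
These answers determine $v_1,\dots,v_{j+1}$. Hence (6.2) gives
$$b_{j+1}\le b_j+2(\mathcal I_j+1).$$

On the orthogonal complement of $v_1,\dots,v_j$, the matrix $\Pi_{\mathcal V_j}Q$ has squared norm at most $1/(8\theta)$ and rank at most $T$. Split $g$ into its parts in the span of these vectors and in the complement. By (6.1) and (6.2),
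$$\mathcal I_j\le\theta\Big(2b_j+\frac{4(\mathcal I_j+T)}{8\theta}\Big),\qquad\text{so that}\qquad\mathcal I_j\le4\theta b_j+T.$$
It follows that $b_{j+1}+T\le9\theta(b_j+T)$. Since $b_0=0$, the divergence of the whole run satisfies
$$\mathcal I_k\le(9\theta)^{k+1}T\le p^{1/8}.$$
By (6.2) and Markov's inequality, with $\mathbb P$-probability $1-o(1)$ we have both
$$\|\Pi_{\mathcal V}Qg\|^2\le p^{-3/4},\qquad\|\Pi_{\mathcal W}\Phi_0g\|\le p^{-1/4}\|\Phi_0\|.\tag{6.3}$$

**Comparison of the two laws.** Let $\chi_g$ be the indicator of the first inequality in (6.3). Let $\tilde L$ be the average of $\chi_gL_{\Delta_g}$ over uniform $g$, so that $\mathbb E_0\tilde L=1-o(1)$.

Take independent $g,g'$, and write $\sigma=(Qg)^HQg'$ and $\sigma'=(Qg)^H\Pi_{\mathcal V}Qg'$. When $\chi_g\chi_{g'}=1$ we have $|\sigma'|\le p^{-3/4}$. Since $\theta\le p^{1/8}$,
$$2|\langle\mathcal O\Delta_g,\mathcal O\Delta_{g'}\rangle|\le\theta p\,\big||\sigma|^2-|\sigma-\sigma'|^2\big|\le p^{-1/8}(2+p|\sigma|^2).$$
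Now
$$L_{\Delta_g}L_{\Delta_{g'}}=L_{\Delta_g+\Delta_{g'}}\exp\big(2\operatorname{Re}\langle\mathcal O\Delta_g,\mathcal O\Delta_{g'}\rangle\big),$$
and the first factor on the right has $\mathbb P_0$-mean one. Therefore, by (2.6),
$$\mathbb E_0\tilde L^2\le\mathbb E_{g,g'}\exp\big(p^{-1/8}(2+p|\sigma|^2)\big)=1+o(1).$$

Thus $\mathbb E_0|\tilde L-1|=o(1)$, and every event $\mathcal A$ of the modified run satisfies
$$\mathbb P(\mathcal A)\ge\mathbb E_0(\tilde L1_{\mathcal A})\ge\mathbb P_0(\mathcal A)-o(1).$$
The original and modified runs agree unless the latter aborts. This gives part 1. It also shows that the $\mathbb P$-probability of aborting is at most $\beta+o(1)$, which with (6.3) gives part 2. ∎

## 7. The lower bounds

The three lemmas supply the factors $1/\mu$, $K$, and $\log n$, respectively.

**Theorem 7.1.** *There are absolute choices of $s$, $\rho$, and $c$ with the following property. Let $\mu$ be small, let $n\ge\mu^{-100}$, and let $A$, $A_0$, and $x$ be as in Section 5. If*
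$$T\le\frac{c\,K\log n}{\mu\,\kappa\log(2\kappa)},\tag{7.1}$$
*then a method of cost $T$ applied to $A$ achieves $\sin\angle(x,\mathcal W)\le\frac12$ with probability at most $0.02+o(1)$. Moreover, the probabilities that it gives a specified answer on $A$ and on $A_0$ differ by at most $0.02+o(1)$.*

*Proof.* With $C_1$ as defined after (5.4), put
$$Q=Q_i/C_1,\qquad \hat G=(\sqrt q/s)\,\tilde G,\qquad\alpha_0=400\,C_1^2s\sqrt q.$$
Given $U$, $B$, and $i$ with $\|Q_i\|\le C_1$, this is the situation of Lemma 6.3. Set $\theta=2\alpha_0^2/p$ and $\tau=C_1^2/(8\theta)$.

The number $\tau$ is an absolute constant times $p/(s^2q)$. Choose $s$ small enough for Theorem 5.1 and for the inequality $\tau\ge196\,p/q$. Then choose $\rho$ small enough for Theorem 5.1 and for $\theta\ge1$. With these choices fixed, $\theta$ and $1/\tau$ lie between constant multiples of $\kappa$. Let
$$k=\Big\lfloor\frac{\log p}{16\log(9\theta)}\Big\rfloor-1\ \ge\ \frac{c\log n}{\log(2\kappa)}.$$
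For small $\mu$ we have $T\le\mu^{-3}\log n\le p^{1/16}$. Hence $(9\theta)^{k+1}T\le p^{1/8}$.

First run the method on $A_0$. A product with $A_0$ or $A_0^H$ can be formed from four products with $U$ or $U^H$, one product with $G$ or $G^H$, and knowledge of $B$. Let $V$ be an orthonormal basis for the span $\mathcal V$ of the vectors submitted to $G$ or $G^H$. Apply Lemma 6.1 with $4T$ products, treating $B$, $G$, and the seed as side information. By Markov's inequality, with probability at least $0.99$,
$$\|R^HV\|_F^2\le w:=1200\,\mu T.$$

Let $Y=R^HV$, padded with zero columns if necessary. Then $\|\Pi_{\mathcal V}Q_jv\|=\|Y^HRB_jv\|$, so that $h(\mathcal V)=h_i(Y)$. The index $i$ is independent of $U$, $B$, and this run. Hence Lemma 6.2 and Markov's inequality give
$$\mathbb P_0(h(\mathcal V)>k)\le0.01+\frac{16w}{\tau Kk}+o(1)\le0.02+o(1),\tag{7.2}$$
provided the constant in (7.1) is small enough.

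Now condition on $U$, $B$, $i$, and the seed, and apply Lemma 6.3 with the matrix $\Phi_0$ of Theorem 5.1. By (7.2), the conditional values of $\beta$ average to at most $0.02+o(1)$. Part 2 of the lemma and part 4 of Theorem 5.1 give the first assertion. Part 1 of the lemma, applied to an answer and to its complement, gives the second. ∎

It remains to choose the sites. In both cases we take $\mu=4\delta/c_*$ and present the method with $A/4$.

*Proof of the lower bounds in Theorem 3.1.* Choose a maximal subset $\{\nu_1,\dots,\nu_K\}$ of $4\Omega$ with mutual distances at least $10\mu$. Maximality gives $K\ge cN$. Put $z_j=\nu_j+2\mu$ and $\omega_j=1$, so that $\zeta_-=\nu_i$.

Suppose the conclusions of Theorem 5.1 hold. Then $\lambda_-/4$ is within $\delta$ of $\Omega$. Applying (2.2) to the circle of radius $\mu/2$ about $\zeta_-$ gives $\operatorname{sep}(\lambda_-,M)\ge c_*\mu=4\delta$. Thus $A/4$ satisfies (3.1) with probability $1-o(1)$.

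A method of cost $T_*$ must succeed on this random matrix with probability at least $\frac23-o(1)$. By Theorem 7.1, $T_*$ violates (7.1). The two bounds on $\kappa$ at the beginning of Section 5 give the two assertions. ∎

*Proof of parts 2 and 3 of Theorem 3.2.* Let $K=\lfloor1/(2\mu)\rfloor$, let the $\omega_j$ be the $K$th roots of unity, and put $z_j=(1+\mu)\omega_j$. For small $\mu$ these points are at least $10\mu$ apart, and $\kappa\le C$. The closed unit disk lies in $\mathcal D$, and
$$|\zeta_-|=1-\mu,\qquad|\zeta_+|=1+3\mu.$$
By Theorem 5.1, with probability $1-o(1)$ both $A/4$ and $A_0/4$ are $\delta$-clear, with $\ell=1$ and $\ell=0$ respectively. The right-hand side of (7.1) is at least $c\,\delta^{-2}\log n$. Parts 2 and 3 now follow from the two assertions of Theorem 7.1. ∎

## 8. Discussion

In the analysis of Jia and Stewart, the separation governs how accurately an eigenvector can be recovered from a subspace. We have shown that it also governs the cost of the subspace, together with one further quantity: the number of places, at resolution $\delta$, where the eigenvalue might be. This number is irrelevant for Hermitian matrices. For general matrices it multiplies the cost, and refined Ritz vectors on a grid come within logarithmic factors of the best possible method. When the search region lies on a line or a circle, they come within a constant factor.

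The quadratic cost in Theorem 3.2 needs both nonnormality and an interior eigenvalue. If $A$ is normal, a polynomial in $A^HA$ isolates the eigenspace inside the circle with $O(\ell\delta^{-1}\log\frac n{\delta\epsilon})$ products. If the $\ell$ wanted eigenvalues of a $\delta$-clear matrix are those outside the circle, subspace iteration attains the same bound without normality.

The results are worst-case statements about complex matrices of large order that are accessible only through products. They do not restrict methods that factor $A$ or build a preconditioner from its entries. We have not optimized the constants or the exponent in $n\ge\delta^{-100}$. The remaining logarithms of $1/\delta$, and the optimal dependence on $\ell$ and $\epsilon$ in Theorem 3.2, are left open.
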